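# Inspect it all you like: under LWE, a random layer can leak your prompt

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that the weights of a language model can covertly leak the user's prompt, even if the user inspects every weight and samples the response with their own code and coins. No trigger is involved. We add to an arbitrary model one layer of random Fourier features, which perturbs each logit by noise of standard deviation $\sigma\le 1$. Assuming Learning With Errors (LWE), the publisher can choose weights for this layer that are indistinguishable from random, and later read $\Theta(\sigma^2L)$ chosen bits of the prompt from one response of $L$ tokens. This requires that a constant fraction of the tokens have constant entropy, and that $\sigma^2L$ exceed a fixed polynomial in the security parameter. The rate is optimal for secrets that the original model ignores. If the weights are truly random and the prompt has enough entropy, the layer is statistically equivalent to one that never reads the prompt. We also show that any leak of this kind implies public-key encryption, whereas the sampler-based scheme of Zamir (2024) needs only one-way functions.

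| | Zamir (2024) | This paper |
|---|---|---|
| The leak sits in | the sampler | the weights |
| Sampling coins come from | the scheme | the user |
| The auditor gets | query access | all the weights |
| Indistinguishable from | the original model | the model with honestly drawn noise |
| Payload | any string | any additive function of the prompt |
| Bits in $L$ high-entropy tokens | $\Theta(L)$ | $\Theta(\sigma^2L)$ |
| Assumption | one-way functions | LWE |

*Figure 1: The two settings.*

## 1 Introduction

People who want to keep their prompts private often download a model and run it themselves. They then share some of what it writes, such as an email or a summary. Can the party who supplied the model learn the prompt from this text, in a way that no inspection of the model would reveal?

Zamir (2024), building on the watermark of Christ, Gunn and Zamir (2024), hid $\Theta(L)$ bits undetectably in a response of $L$ tokens, and warned that an off-line model could leak in this way. That scheme lives in the sampler. It stores a secret key and replaces the sampling coins by pseudorandom ones, and its auditor can only make queries. Later provable schemes, such as that of Christ and Gunn (2024), also control the coins. An off-line user can defeat these schemes by keeping the weights and writing a new sampler.

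Leaks that live in the weights have been produced by fine-tuning (Meier et al., 2025; Westphal et al., 2026), without a proof of undetectability. Backdoors that provably withstand inspection of the weights were introduced by Goldwasser, Kim, Vaikuntanathan and Zamir (2022) and have been developed since (Kalavasis et al., 2024; Bogdanov et al., 2026; Choudhary et al., 2026; Draguns et al., 2026). These backdoors serve an attacker who crafts the model's *input*. Our attacker only reads text that someone else has generated.

We give what is, to our knowledge, the first prompt leak that needs neither a trigger nor control of the sampler and is provably undetectable from the weights. Nothing can be hidden if the auditor knows exactly what the weights should be. We therefore follow Goldwasser et al. and compare with a model that has honestly drawn random weights. Our main construction uses a layer of random Fourier features of strength $\sigma\le1$, attached to an arbitrary model. We prove three things about it.

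1. Under LWE, the layer can be replaced by an indistinguishable one that leaks $\Theta(\sigma^2L)$ bits through a long enough response with constant entropy on a constant fraction of its tokens (Theorem 6.1).
2. The honest layer is statistically equivalent to prompt-independent noise, if the prompt has enough entropy (Theorem 6.2). So the auditor cannot tell a model that reveals a secret from one that provably keeps it.
3. No undetectable choice of weights leaks more than $O(\sigma^2L+1)$ bits that the original model ignores (Theorem 7.1).

We then relax the setting. At a lower rate, the leak survives greedy decoding, provided near-ties between logits are frequent. With an additive polynomial overhead and inverse-polynomial error, it works in a layer with ordinary token and position embeddings, for payloads that depend on token counts. Some trained models need no new layer at all. If a model feeds a pooled embedding of the prompt to position-specific output weights, a leak of inverse-polynomial rate can be hidden in Gaussian weight noise of any inverse-polynomial size. Finally, in every architecture, a leak of our kind requires both public-key encryption and unpredictability in the prompt (Theorem 7.2).

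The cryptographic tool is Regev's (2009) encryption, in the packed form of Peikert, Vaikuntanathan and Waters (2008). Exfiltration under a public key that cannot be told from a useless one goes back to Young and Yung (2005), and secretly selecting what to exfiltrate appears in Ostrovsky and Skeith (2005). Correlating text with known weight noise is how Christ, Gunn, Malkin and Raykova (2024) detect their watermark. Our contribution is to show that a random layer already performs the encryption, and that honest sampling already transmits the ciphertext at the optimal rate.

### 1.1 Organization of the paper

Section 2 gives the definitions and an informal statement of the main theorem. Section 3 recalls Regev's encryption in the form we need, and Section 4 sketches our scheme. Section 5 proves the main technical result, that a random layer's hidden state can be read from the generated text. Section 6 contains the scheme and its extensions, and Section 7 the converse results. Section 8 discusses limitations.

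## 2 Model and Preliminaries

### 2.1 Preliminaries

The security parameter is $\lambda$, and all lengths, widths and vocabulary sizes are polynomial in $\lambda$. *Indistinguishable* means indistinguishable by polynomial-size circuits. We treat real numbers as exact. The letter $C$ denotes a sufficiently large absolute constant, which may change between statements. Logarithms are to base two.

Let $\mathbb T=\mathbb R/\mathbb Z$. For $a\in\mathbb T$, let $\|a\|$ be its distance from $0$ and let $\mathrm e(a)=e^{2\pi i a}$. The conditional min-entropy $H_\infty(U\mid V)$ is $-\log\sum_v\max_u\Pr[U=u,V=v]$.

**Fact 2.1** (Vershynin, 2018, Proposition 2.5.2 and Lemma 2.6.8). If $K\ge2$ and $\Pr[|X|>a]\le Ke^{-a^2/2}$ for all $a>0$, then $\mathbb E\,e^{y(X-\mathbb EX)}\le e^{Cy^2\ln K}$ for all real $y$.

We fix a good binary linear code $\mathsf{Enc}:\mathbb F_2^k\to\mathbb F_2^m$. It has $m=O(k)$ and can be efficiently decoded from $\rho m$ errors, for an absolute constant $\rho>0$ (Spielman, 1996). We always take $k\ge\lambda$, padding the payload if necessary.

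**Assumption 2.2 (LWE).** For every polynomial $p$ there are $\beta\ge1$, a polynomial modulus $Q\ge p(\lambda)\beta$, and an efficiently samplable distribution $\chi$ on the integers in $[-\beta,\beta]$ with the following property. For a uniform $s\in\{0,1\}^\lambda$, polynomially many samples $(a,\langle s,a\rangle+e)$, with $a\leftarrow\mathbb Z_Q^\lambda$ and $e\leftarrow\chi$, are indistinguishable from uniform.

This binary-secret form follows from standard LWE with polynomial modulus-to-noise ratio (Brakerski et al., 2013).

### 2.2 Language Models and Random Layers

Prompts are strings $u\in\mathcal T^n$ over a token set $\mathcal T$, and shorter prompts are padded. A *model* maps a prompt and a partial response $x_{<t}$ to a vector of logits in $\mathbb R^{\mathcal T}$. Unless we say otherwise, the user draws $x_t$ from the softmax of this vector, with fresh private coins. The response $x$ ends at a token $\texttt{done}$ or after $N$ tokens, and $L$ denotes its length.

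We start from an arbitrary *base model*. Its logits at step $t$ are $\ell_t$, its next-token distribution is $p_t$, and its response distribution is $P(x\mid u)$.

**Definition 2.3.** A *Fourier layer* of width $r$ consists of a *readout* $w\in\mathbb R^r$ and a *table* of vectors $A[i,v]\in\mathbb T^r$, for $i\le n+N$ and $v\in\mathcal T$. For a string $y$, let $A(y)=\sum_iA[i,y_i]$. At step $t$ the layer adds to the logit of each token $v$ the number
$$g_t(v)=\sum_{j=1}^r w_j\cos\big(2\pi\,\psi_t(v)_j\big),\qquad\text{where }\psi_t(v)=A(u\,x_{<t}\,v).$$
The *strength* of the layer is $\sigma=(\frac12\sum_jw_j^2)^{1/2}$. The layer is *clean* if the table is uniformly random.

This is a network with one hidden layer of cosine units, applied to the one-hot encoding of the text. Only the fractional parts of its weights matter. Gaussian weights of variance $\lambda$, as in the random Fourier features of Rahimi and Recht (2007), would therefore serve equally well (see the lifting step in Section 6.4). A clean layer adds to the logits at each step independent noise of mean $0$ and variance $\sigma^2$.

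We write $q_t$ for the softmax of $\ell_t+g_t$. The entries $A[i,\cdot]$ with $i\le n$ are the *prompt rows*, and the others are the *response rows*.

### 2.3 Empirical Entropy

We use the empirical entropy of Christ, Gunn and Zamir, capped at one bit per token.

**Definition 2.4.** The *capped entropy* of a response is $H=\sum_{t\le L}\min\{1,-\log q_t(x_t)\}$, where $q_t$ is the distribution from which $x_t$ was drawn.

If a constant fraction of the tokens have probability bounded away from $1$, then $H=\Omega(L)$. It does not matter where these tokens lie.

### 2.4 Leaks in Open Models

**Definition 2.5.** Let $\mathsf{Clean}$ be a distribution over complete descriptions of models. A *leak* consists of two efficient algorithms. $\mathsf{Setup}$ outputs a description of a model and a key. $\mathsf{Retr}$ receives the description, the key and a response, and outputs a string. The leak is *white-box undetectable* if the description output by $\mathsf{Setup}$ is indistinguishable from a sample of $\mathsf{Clean}$.

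The auditor thus sees all the weights and can run the model on any prompts. The retriever does not see the prompt.

**Definition 2.6.** A leak *retrieves* a function $\pi$ *whenever* a condition on the response holds if the following is true for every fixed prompt $u$. Over $\mathsf{Setup}$ and the user's coins, the probability that the condition holds and $\mathsf{Retr}$ does not output $\pi(u)$ is negligible.

Our payloads are *additive*:
$$\pi(u)=\pi_1(u_1)\oplus\dots\oplus\pi_n(u_n),$$
where the publisher chooses arbitrary maps $\pi_i:\mathcal T\to\mathbb F_2^k$. For example, $\pi(u)$ can be the verbatim text at any $\lfloor k/\lceil\log|\mathcal T|\rceil\rfloor$ chosen positions. It can also be a BCH syndrome that locates all occurrences of tokens from a secret watch list, provided there are at most $k/\lceil\log(n|\mathcal T|+1)\rceil$ of them.

**Theorem** (Informal version of Theorems 6.1 and 6.2). *Assume LWE and let $\sigma\le1$. For every base model and every additive payload of $k\ge\lambda^3$ bits, there is a leak that is white-box undetectable relative to a clean Fourier layer of strength $\sigma$. It retrieves the payload whenever $\sigma^2H^2/L\ge Ck$. The clean layer is statistically equivalent to one that does not read the prompt, if the prompt retains $12\sigma^2N+2\lambda$ bits of min-entropy given a response of the base model.*

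## 3 Overview of Regev's Encryption

In Regev's scheme the public key is a pseudorandom list of vectors, and a ciphertext is a sum of some of them. We arrange this list as the prompt rows of a table. Let $r=\lambda+m$. We call the first $\lambda$ coordinates the *header* and the other $m$ the *body*. Take LWE parameters with $Q\ge16n(\beta+\lambda)$.

> **Algorithm 1: $\mathsf{Plant}(\pi)$**
>
> 1. Draw the key $S\leftarrow\{0,1\}^{m\times\lambda}$.
> 2. For each $i\le n$ and $v\in\mathcal T$, draw fresh $a\leftarrow\mathbb Z_Q^\lambda$, $e\leftarrow\chi^m$ and $\xi\leftarrow[0,1)^r$. Set
> $$A[i,v]=\frac{(a,\;Sa+e)+\xi}{Q}+\Big(0,\;\tfrac12\mathsf{Enc}(\pi_i(v))\Big)\pmod 1.$$

> **Algorithm 2: $\mathsf{Dec}_S(\hat z)$**
>
> 1. Split $\hat z\in\mathbb T^r$ into its header $\hat z'$ and its body $\hat z''$.
> 2. Round each coordinate of $\hat z''-S\hat z'$ to the nearer of $0$ and $\frac12$, read as the bits $0$ and $1$.
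> 3. Apply the decoder of $\mathsf{Enc}$ to these bits.

We say that $\hat z$ is *close* to $z$ if

- $\sum_{j\le\lambda}\|\hat z_j-z_j\|\le\frac1{16}$, and
- at most $\rho m$ body coordinates have $\|\hat z_j-z_j\|>\frac1{16}$.

In particular, an error of at most $\frac1{16\lambda}$ in every coordinate suffices.

**Lemma 3.1.** *Under LWE, the rows output by $\mathsf{Plant}(\pi)$ are indistinguishable from uniform. For every outcome of $\mathsf{Plant}(\pi)$ and every prompt $u$, if $\hat z$ is close to $z=A(u)$ then $\mathsf{Dec}_S(\hat z)=\pi(u)$.*

*Proof.* A hybrid argument over the rows of $S$ replaces the vectors $(a,Sa+e)$ by uniform elements of $\mathbb Z_Q^r$. Adding $\xi$ and dividing by $Q$ then gives uniform elements of $\mathbb T^r$, and a fixed shift keeps them uniform.

By linearity of the code, $z''-Sz'$ equals $\frac12\mathsf{Enc}(\pi(u))$ up to an error of at most $n(\beta+\lambda)/Q\le\frac1{16}$ in each coordinate. Passing to $\hat z$ adds at most $\frac1{16}$ through the header. Outside at most $\rho m$ coordinates, it adds at most $\frac1{16}$ through the body. As $\frac3{16}<\frac14$, at most $\rho m$ bits are rounded wrongly. ∎

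If all the maps $\pi_i$ are equal, the same proof applies to a single row shared by all positions.

## 4 High-Level Overview of Our Scheme

One might try to compile a sampler-based scheme into the network, but its key would then be in the auditor's hands. Public-key encryption removes the secret from the weights and leaves two other problems. An encryption circuit is conspicuous, and a network has no private coins to encrypt with.

Regev's encryption solves both. Encrypting means adding up table entries, which is what the first layer of a network does to one-hot inputs. The choice of entries is made by the prompt, so the unpredictable part of the prompt serves as the coins. With a planted table, the hidden vector $z=A(u)$ is an encryption of $\pi(u)$. With a clean table, it is a random hash of $u$.

The ciphertext must now leave the machine, and we cannot add a mechanism for this without being noticed. It turns out that none is needed. Each unit $j$ slightly favors the tokens that bring its phase near the peak of its cosine. This phase is $z_j$ plus a term that can be computed from the response and the table. The computable terms therefore cluster around $-z_j$. The base model is unknown, may react to the text arbitrarily, and affects each token far more than any one unit does. We show that it can change the size of the clustering but not its direction.

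The last issue is the rate. Decryption adds up the errors of up to $\lambda$ header coordinates, so these must be read accurately. Reading every coordinate that accurately would cost a factor of $\lambda^2$. We instead give half of the noise variance to the header units. The body is then read at constant precision, and the code corrects the coordinates that fail. This turns the multiplicative loss into an additive one.

## 5 Reading the Hidden Layer from the Text

This section uses no cryptography. Fix a base model, a readout with $\sigma\le1$, a prompt $u$ and arbitrary prompt rows, and let $z=A(u)$. The response rows are uniformly random.

> **Algorithm 3: $\mathsf{Read}(x)$**
>
> 1. For $t\le L$, let $\omega_t=\sum_{l\le t}A[n+l,x_l]$.
> 2. For $j\le r$, output $\hat z_j=-\frac1{2\pi}\arg\big(\operatorname{sign}(w_j)\sum_{t\le L}\mathrm e(\omega_{t,j})\big)$.

**Theorem 5.1.** *For every $J\subseteq[r]$ and $\tau\ge1$, with probability at least $1-2Ne^{-\tau}$,*
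$$H^2\sum_{j\in J}w_j^2\,\|\hat z_j-z_j\|^2\le C(|J|+\tau)L.$$

Let $\mathbb E_t$ denote expectation given $x_{<t}$ and all rows before row $n+t$. Row $n+t$ has not yet been used, so under $\mathbb E_t$ the vectors $\psi_t(v)$ are uniform and independent. Define
$$Y_{t,j}=\mathrm e(\psi_t(x_t)_j),\qquad M_j=\sum_{t\le L}(Y_{t,j}-\mathbb E_tY_{t,j}),$$
$$\gamma_t=\mathbb E_t[1-q_t(x_t)]=\sum_v\mathbb E_t\big[q_t(v)(1-q_t(v))\big],\qquad\Gamma=\sum_{t\le L}\gamma_t.$$

Since $\psi_t(x_t)=z+\omega_t$, we have $\mathrm e(\omega_{t,j})=\mathrm e(-z_j)Y_{t,j}$. Hence, for real $a>0$ and complex $M$,
$$\operatorname{sign}(w_j)\sum_tY_{t,j}=a+M\quad\Longrightarrow\quad\|\hat z_j-z_j\|\le\frac{|M|}{2a}.\tag{1}$$
Indeed, if $|M|<a$ then $|\arg(a+M)|\le\arcsin(|M|/a)\le\pi|M|/(2a)$, and otherwise the bound is trivial.

**Lemma 5.2.** *If each $\psi_t(v)$ is uniform under $\mathbb E_t$, whether or not they are independent, then $\mathbb E_t\,q_t(v)^2\le e^{8\sigma^2}p_t(v)^2$.*

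*Proof.* For a uniform angle $\theta$,
$$\mathbb E\,e^{y\cos\theta}=\sum_{l\ge0}\frac{(y^2/4)^l}{(l!)^2}\le e^{y^2/4}.\tag{2}$$
So $\mathbb E_t\,e^{yg_t(v)}\le e^{y^2\sigma^2/2}$. Let $\bar g=\sum_vp_t(v)g_t(v)$. Jensen's inequality gives $q_t(v)\le p_t(v)e^{g_t(v)-\bar g}$ and $e^{-4\bar g}\le\sum_{v'}p_t(v')e^{-4g_t(v')}$. By Cauchy–Schwarz,
$$\mathbb E_t\,e^{2g_t(v)-2\bar g}\le\big(\mathbb E_t\,e^{4g_t(v)}\cdot\mathbb E_t\,e^{-4\bar g}\big)^{1/2}\le e^{8\sigma^2}.\qquad∎$$

The next lemma says that the drift points in exactly the right direction, whatever the base model does.

**Lemma 5.3.** *We have $\mathbb E_tY_{t,j}=w_j\,c_{t,j}$ for a real number $c_{t,j}\ge\gamma_t/34$.*

*Proof.* We have $\mathbb E_tY_{t,j}=\sum_v\mathbb E_t[q_t(v)\,\mathrm e(\psi_t(v)_j)]$. Fix $v$, and condition on all phases except $\theta=2\pi\psi_t(v)_j$. Then $q=q_t(v)$ is an even function of $\theta$, so $\mathbb E[q\sin\theta]=0$. Also $dq/d\theta=-w_j\,q(1-q)\sin\theta$, so integration by parts gives
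$$\mathbb E[q\cos\theta]=w_j\,\mathbb E[q(1-q)\sin^2\theta].$$

The derivative of $\ln(q(1-q))$ with respect to the logit of $v$ is $1-2q\in[-1,1]$. As $\theta$ varies, this logit moves by at most $2|w_j|\le2\sqrt2$. Thus $q(1-q)$ varies by a factor of at most $e^{2\sqrt2}<17$, and
$$\mathbb E[q(1-q)\sin^2\theta]\ge\tfrac1{34}\,\mathbb E[q(1-q)].$$
Remove the conditioning and sum over $v$. ∎

A union bound over the units would not give a constant rate, so we bound their fluctuations jointly.

**Lemma 5.4.** *Suppose that each $\psi_t(v)$ is uniform under $\mathbb E_t$. Then each of the following holds with probability at least $1-Ne^{-\tau}$:*

*(a) $\sum_{j\in J}|M_j|^2\le C(|J|+\tau)L$.*

*(b) $\Gamma\ge H/2-\sqrt{\tau L}$.*

*Part (b) does not need the hypothesis and holds for any model.*

*Proof.* Set all martingale increments to zero after the response ends. By a union bound over the $N$ possible lengths, it suffices to fix $L$ and prove each bound with failure probability $e^{-\tau}$.

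(a) Identify $\mathbb C^J$ with $\mathbb R^{2|J|}$, and let $\eta$ be a unit vector in this space. Put $X(v)=\langle\eta,(\mathrm e(\psi_t(v)_j))_{j\in J}\rangle$. By (2), $\mathbb E_t\,e^{yX(v)}\le e^{y^2/4}$, so $\Pr_t[|X(v)|>a]\le2e^{-a^2}$. By Cauchy–Schwarz and Lemma 5.2,
$$\Pr\nolimits_t[|X(x_t)|>a]=\sum_v\mathbb E_t\big[q_t(v)\mathbf 1_{|X(v)|>a}\big]\le\sum_ve^{4\sigma^2}p_t(v)\sqrt2\,e^{-a^2/2}\le78\,e^{-a^2/2}.$$
Let $M_J=(M_j)_{j\in J}$. Applying Fact 2.1 at each step gives $\mathbb E\,e^{y\langle\eta,M_J\rangle}\le e^{Cy^2L}$, and hence $\Pr[\langle\eta,M_J\rangle>a]\le e^{-a^2/(4CL)}$.

The unit sphere has a $\frac12$-net of size at most $5^{2|J|}$, and $|M_J|$ is at most twice the largest value of $\langle\eta,M_J\rangle$ on the net. Take $a^2=4CL(\tau+2|J|\ln5)$ and a union bound over the net.

(b) For $q\in(0,1]$ we have $1-q\ge\frac12\min\{1,-\log q\}$, so $\sum_t(1-q_t(x_t))\ge H/2$. Apply the Azuma–Hoeffding inequality to this sum. ∎

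*Proof of Theorem 5.1.* If $H<4\sqrt{\tau L}$ the claim is trivial, because $\sum_jw_j^2\|\hat z_j-z_j\|^2\le\frac12$. Otherwise Lemma 5.4(b) gives $\Gamma\ge H/4$. By Lemma 5.3, for each $j$ with $w_j\ne0$ we may apply (1) with $a\ge|w_j|H/136$ and $|M|=|M_j|$. This gives $H|w_j|\,\|\hat z_j-z_j\|\le68|M_j|$. Square, sum over $J$, and apply Lemma 5.4(a). ∎

## 6 Our Scheme

Fix a base model and a readout of width $r=\lambda+m$. Let $\mathsf{Clean}$ be the base model together with a clean layer that has this readout.

> **Algorithm 4: The leak**
>
> $\mathsf{Setup}$: Draw the prompt rows and the key $S$ from $\mathsf{Plant}(\pi)$. Draw the response rows uniformly.
>
> $\mathsf{Retr}_S(x)$: Output $\mathsf{Dec}_S(\mathsf{Read}(x))$.

The retriever never evaluates the base model. We single out two readouts of strength $\sigma$. The *two-level* readout has $w_j=\sigma/\sqrt\lambda$ on the header and $w_j=\sigma/\sqrt m$ on the body. The *flat* readout has $w_j=\sigma\sqrt{2/r}$ for all $j$.

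**Theorem 6.1.** *Assume LWE. For every base model, every additive payload $\pi$ of $k\ge\lambda$ bits and every readout with $\sigma\le1$, Algorithm 4 is white-box undetectable. Moreover:*

*(a) With the two-level readout, it retrieves $\pi$ whenever $\sigma^2H^2/L\ge C(k+\lambda^3)$.*

*(b) With any readout, it retrieves $\pi$ whenever $(\min_jw_j^2)\,H^2/L\ge C\lambda^2$.*

*Proof.* Undetectability follows from Lemma 3.1. By the same lemma, it remains to show that $\hat z$ is close to $z$.

Suppose that $|w_j|\ge w'$ on the header and $|w_j|\ge w''$ on the body. Apply Theorem 5.1 with $\tau=\lambda$ to each of these two sets. For the header, Cauchy–Schwarz gives
$$\Big(\sum_{j\le\lambda}\|\hat z_j-z_j\|\Big)^2\le\lambda\sum_{j\le\lambda}\|\hat z_j-z_j\|^2=O\Big(\frac{\lambda(\lambda+\tau)L}{w'^2H^2}\Big).\tag{3}$$
The number of body coordinates with error above $\frac1{16}$ is at most
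$$256\sum_{j>\lambda}\|\hat z_j-z_j\|^2=O\Big(\frac{(m+\tau)L}{w''^2H^2}\Big).\tag{4}$$
Since $m\ge\lambda$, the vector $\hat z$ is close to $z$ once $w'^2H^2/L\ge C\lambda^2$ and $w''^2H^2/L\ge C$. This proves (b). For (a), substitute $w'^2=\sigma^2/\lambda$ and $w''^2=\sigma^2/m$, and recall that $m=O(k)$. ∎

When $H=\Omega(L)$ and $\sigma^2L$ is a large enough multiple of $\lambda^3$, part (a) allows $k=\Omega(\sigma^2L)$. For the flat readout, part (b) loses a factor of $\lambda^2$.

For small $\sigma$, the entropy condition is inherited from the base model. Lemma 5.2 gives $\gamma_t\ge1-e^{8\sigma^2}\sum_vp_t(v)^2$, and Azuma's inequality gives $H\ge\Gamma-\sqrt{\lambda L}$ except with negligible probability.

### 6.1 The Clean Layer Is Harmless

Undetectability would mean little if the clean layer also revealed the payload. Define the *blind* model by replacing $z=A(u)$ inside the layer with a fresh uniform vector. The noise in the blind model is independent of the prompt.

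**Theorem 6.2.** *Let a prompt $u$ and discrete side information $\mathsf{aux}$ have any joint distribution that is independent of the clean table $A$. Let $x$ be the response of the clean model and $x^*$ that of the blind model. The statistical distance between $(A,\mathsf{aux},x)$ and $(A,\mathsf{aux},x^*)$ is at most $2^{-\lambda}$ in each of the following cases.*

*(a) $H_\infty(u\mid\mathsf{aux},x^0)\ge12\sigma^2N+2\lambda$, where $x^0$ is a response of the base model to $u$.*

*(b) $H_\infty(u\mid\mathsf{aux})\ge N\log|\mathcal T|+2\lambda$. In this case the user may choose tokens from the logits by any rule.*

*Proof.* We adapt the proof of the leftover hash lemma. Let $\mu(u,a)$ be the joint law of the prompt and the side information. Let $R(x\mid u,z)$ be the probability of $x$ when the base model reads $u$ and the layer starts from $z$. This function depends on $A$ only through the response rows.

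Given $A$, the pair $(a,x)$ has probability $\sum_u\mu(u,a)R(x\mid u,A(u))$ in the clean model. The mean of this sum over the prompt rows is the probability of $(a,x)$ in the blind model. The vectors $A(u)$ are uniform and pairwise independent, because of two distinct prompts each uses an entry that the other does not. Bounding the mean deviation by the standard deviation shows that the statistical distance is at most
$$\frac12\sum_{a,x}\Big(\sum_u\mu(u,a)^2\;\mathbb E\,R(x\mid u,z)^2\Big)^{1/2},\tag{5}$$
where the expectation is over a uniform $z$ and the response rows.

(a) For fixed $u$ and $x$, the families $\psi_t(\cdot)$ of different steps are independent. Lemma 5.2 therefore gives $\mathbb E\,R(x\mid u,z)^2\le e^{8\sigma^2N}P(x\mid u)^2$. Put $\nu(u,a,x)=\mu(u,a)P(x\mid u)$. By Cauchy–Schwarz, (5) is at most
$$e^{4\sigma^2N}\sum_{a,x}\Big(\max_u\nu\cdot\sum_u\nu\Big)^{1/2}\le e^{4\sigma^2N}\Big(\sum_{a,x}\max_u\nu\Big)^{1/2}\le e^{4\sigma^2N}\,2^{-6\sigma^2N-\lambda}\le2^{-\lambda}.$$

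(b) Use $R^2\le R$ and Cauchy–Schwarz in the same way. Then (5) is at most $(\sum_{a,x}\max_u\mu(u,a))^{1/2}$, and there are at most $|\mathcal T|^N$ responses. ∎

For example, suppose that the prompt contains a $k$-bit secret that the base model ignores, and that the rest of the prompt is independent of the secret and satisfies (a). The blind model does not depend on the secret. So under clean weights, even an unbounded observer who holds the weights cannot tell two values of the secret apart from the response. Under planted weights, the publisher reads the secret in full from any response that satisfies Theorem 6.1.

### 6.2 Training and Greedy Decoding

Random features are usually frozen while the readout is trained. The leak tolerates this, at a cost that grows with the number of trained bits.

**Corollary 6.3.** *Assume LWE. Suppose an efficient training algorithm sees the table, leaves it unchanged, and selects the base model and the readout from a fixed set of $2^b$ pairs, each with $\sigma\le1$. Running it on a planted table is white-box undetectable relative to running it on a clean one. The leak retrieves $\pi$ whenever $(\min_jw_j^2)H^2/L\ge C\lambda(\lambda+b)$.*

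*Proof.* Efficient processing preserves indistinguishability. Apply Theorem 5.1 with $\tau=\lambda+b$ to each of the $2^b$ pairs, take a union bound, and use (3) and (4). ∎

A sampler-based scheme has no room for a payload when decoding is deterministic. In our setting the randomness is in the weights, and a leak remains possible. Call a step a *near-tie* if the two largest base logits differ by at most $\sigma/4$.

**Theorem 6.4.** *Suppose the readout is flat and the user always picks the token with the largest logit. Let $D$ be the number of near-ties in the response. Algorithm 4 retrieves $\pi$ whenever $D^2/L\ge C\lambda^3k$.*

*Proof.* Negating coordinate $j$ of every $\psi_t(v)$ preserves the chosen token and conjugates $Y_{t,j}$. So $\mathbb E_tY_{t,j}$ is real. By symmetry between the units it does not depend on $j$, and therefore it equals $\mathbb E_t\,g_t(x_t)/(\sigma\sqrt{2r})$.

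Let $v_1,v_2$ be the top two tokens of the base model, let $d\ge0$ be the gap between their logits, and let $\Delta=g_t(v_2)-g_t(v_1)$. Then
$$g_t(x_t)\ge\max_v\big(\ell_t(v)+g_t(v)\big)-\ell_t(v_1)\ge g_t(v_1)+(\Delta-d)^+.$$
So $\mathbb E_t\,g_t(x_t)\ge\mathbb E_t(\Delta-d)^+\ge0$.

The variable $\Delta$ has variance $2\sigma^2$. It is a sum of independent symmetric terms of kurtosis $\frac32$, so $\mathbb E\Delta^4\le3(\mathbb E\Delta^2)^2$. Hölder's inequality gives $\mathbb E|\Delta|\ge\sigma\sqrt{2/3}$. At a near-tie, therefore,
$$\mathbb E_t(\Delta-d)^+\ge\frac\sigma{\sqrt6}-\frac\sigma4\ge\frac\sigma7.$$
It follows that $\sum_t\mathbb E_tY_{t,j}\ge D/(7\sqrt{2r})$.

By Azuma's inequality, except with negligible probability $|M_j|\le2\sqrt{\lambda L}$ for all $j$. By (1), every coordinate then has error at most $7\sqrt{2r\lambda L}/D$. This is at most $\frac1{16\lambda}$, since $r=O(k)$. ∎

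### 6.3 Ordinary Embeddings

A Fourier layer has a vector for every pair of a position and a token. The same rate can be reached with the usual number of parameters. A *compact layer* has input embeddings $E[v]$, position embeddings $B[t]$ and output embeddings $O[v]$, all in $\mathbb T^r$. It defines $g_t$ as before, with
$$\psi_t(v)=\sum_{i\le n}E[u_i]+\sum_{l<t}E[x_l]+B[t]+O[v].$$
Thus each token rotates a recurrent state, and one linear map, shared by all positions, turns the sines and cosines of the state into logits. In a clean compact layer all embeddings are uniform.

We draw $E$ from $\mathsf{Plant}$ as a single shared row, and draw $B$ and $O$ uniformly. Now $z=\sum_iE[u_i]$, and $\mathsf{Read}$ uses $\omega_t=\sum_{l<t}E[x_l]+B[t]+O[x_t]$.

**Theorem 6.5.** *Assume LWE. Let the maps $\pi_i$ all be equal, and use the two-level readout with $\sigma$ below a small absolute constant. This leak is white-box undetectable relative to a clean compact layer. For $\delta\in(0,1)$, let $\kappa=\delta/(\lambda|\mathcal T|^2)$. With an additional failure probability of $\delta$, the leak retrieves $\pi$ whenever $\sigma^2H^2/L\ge C(k+\lambda^3\kappa^{-4})$.*

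*Proof.* Undetectability follows from Lemma 3.1. Condition on $E$ and $O$, and let $\mathbb E_t$ also condition on $x_{<t}$ and $B[1],\dots,B[t-1]$. Since $B[t]$ is fresh, each $\psi_t(v)$ is uniform, and Lemmas 5.2 and 5.4 apply. We use them with $\tau=\lambda$, so that $\Gamma\ge H/4$. Only Lemma 5.3 needs to be replaced.

*The drift.* Fix $j$ and condition on the other coordinates of $B[t]$. Write $\mathrm e(\psi_t(v)_j)=e^{i\theta}U_v$, where $\theta$ is uniform and $U_v=\mathrm e(O[v]_j)$. Abbreviate $q_v=q_t(v)$ and $\Delta_{vv'}=U_v-U_{v'}$. The function $F(\theta)=\sum_vq_vU_v$ has derivative
$$F'(\theta)=\frac{w_j}2\sum_{v,v'}q_vq_{v'}\,\Delta_{vv'}\operatorname{Re}\big(ie^{i\theta}\Delta_{vv'}\big).$$
Integration by parts gives
$$\mathbb E[e^{i\theta}F]=i\,\mathbb E[e^{i\theta}F']=\frac{w_j}4\sum_{v,v'}\mathbb E\Big[q_vq_{v'}\big(|\Delta_{vv'}|^2-e^{2i\theta}\Delta_{vv'}^2\big)\Big].$$
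Let $q^0$ be the next-token distribution with unit $j$ removed. Expanding in $w_j$ gives
$$q_vq_{v'}=q^0_vq^0_{v'}\big(1+\operatorname{Re}(c\,e^{i\theta})+O(w_j^2)\big),$$
where $c$ does not depend on $\theta$ and the implied constant is absolute. The first two terms are orthogonal to $e^{2i\theta}$. Hence $|\mathbb E[q_vq_{v'}e^{2i\theta}]|=O(w_j^2)\,\mathbb E[q_vq_{v'}]$.

For $v\ne v'$, let $\alpha(v,v')=\sum_t\mathbb E_t[q_t(v)q_t(v')]$. These weights sum to $\Gamma$. We have shown that
$$\sum_t\mathbb E_tY_{t,j}=a_j\big(1+O(w_j^2)\big),\qquad\text{where }a_j=\frac{w_j}4\sum_{v\ne v'}\alpha(v,v')|\Delta_{vv'}|^2$$
and the error term may be complex. By (1),
$$\|\hat z_j-z_j\|\le O(w_j^2)+\frac{|M_j|}{2a_j}.$$
Summed over all $j$, the first terms total $O(\sigma^2)\le\frac1{32}$. To bound the second terms we use $|\Delta_{vv'}|\ge4\|O[v]_j-O[v']_j\|$.

*The header.* By a union bound, with probability at least $1-\delta$ we have $\|O[v]_j-O[v']_j\|\ge\kappa$ for all $v\ne v'$ and $j\le\lambda$. Then $a_j\ge w_j\kappa^2H$. As in (3), the second terms sum to $O(\lambda^{3/2}\sqrt L/(\sigma\kappa^2H))\le\frac1{32}$.

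*The body.* Say that unit $j$ *confuses* $v$ and $v'$ if $\|O[v]_j-O[v']_j\|<\rho/16$. By a Chernoff bound, except with negligible probability every pair is confused by at most $\rho m/4$ body units. By averaging, at most $\rho m/2$ body units confuse pairs of total weight more than $\Gamma/2$. Every other body unit has $a_j=\Omega(w_jH)$. As in (4), the second term exceeds $\frac1{32}$ for at most $O(m^2L/(\sigma^2H^2))\le\rho m/2$ of these units.

So $\hat z$ is close to $z$. ∎

Theorem 6.2(a) also holds for the compact layer, with the min-entropy of the prompt replaced by that of its vector of token counts. The proof needs three changes.

1. For each fixed $x$, absorb $\sum_{l<t}E[x_l]$ into $B[t]$. The result is uniform and independent of $E$.
2. Group the prompts by their count vectors. Distinct count vectors have the same sum $n$, so they are linearly independent, and their images under $E$ are pairwise independent.
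3. Bound the $L^2$ norm of each group's contribution by the triangle inequality.

### 6.4 Hiding in the Noise of a Trained Model

Our last construction adds no layer and uses no periodic activation. A *pooled model* computes $z=\sum_{i\le n}E[i,u_i]\in\mathbb R^r$ and has logits
$$\ell_t(v)+\langle W[t,v],(1,z)\rangle.$$
Here $\ell_t$ is an arbitrary network applied to the prompt and the partial response. It may use $E$ but not $W$. The output weights $W[t,v]\in\mathbb R^{r+1}$ depend on the position, as in Larochelle and Murray (2011). We need $r\ge\lambda+m$. Surplus coordinates can be absorbed into $\ell_t$, so we assume equality.

Fix any trained weights. As in Choudhary et al. (2026), we take $\mathsf{Clean}$ to be this model with Gaussian noise on its weights. Here the noise is an independent $\mathcal N(0,\varepsilon^2)$ on every weight, and the auditor knows the original weights.

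**Theorem 6.6.** *Assume LWE. Take any pooled model whose embedding weights are at most $K$ in absolute value, any inverse-polynomial $\varepsilon\le1$, and any additive payload $\pi$. There is a white-box undetectable leak that retrieves $\pi$ whenever*
$$H\ge C\lambda^3n(K+\lambda)\,\varepsilon^{-2}\sqrt L.$$

*Proof.* *Lifting.* Let $c=\sqrt\lambda/\varepsilon$. In the clean model each entry of $cE$ is a Gaussian of variance $\lambda$. By Poisson summation, its fractional part is within $e^{-\Omega(\lambda)}$ of uniform.

$\mathsf{Setup}$ draws rows $A$ from $\mathsf{Plant}(\pi)$. It then draws each entry of $E$ from its clean distribution conditioned on $cE\equiv A\pmod1$. This is a one-dimensional discrete Gaussian, which can be sampled efficiently. All other noise is drawn honestly. For uniform $A$ this procedure is statistically close to $\mathsf{Clean}$, so Lemma 3.1 gives undetectability.

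In particular, except with negligible probability no entry of $E$ moves by more than $\lambda$. Then $|z_j|\le Z$ for all $j$, where $Z=n(K+\lambda)$.

*Reading.* Let $\varepsilon G[t,v]$ be the noise on $W[t,v]$, and index the coordinates of $G[t,v]$ and of $f=(1,z)$ from $0$ to $r$. Let $\mathbb E_t$ condition on $x_{<t}$ and on all weights except the $W[t',\cdot]$ with $t'\ge t$. Gaussian integration by parts gives
$$\mathbb E_t\,G[t,x_t]=\sum_v\mathbb E_t\big[q_t(v)\,G[t,v]\big]=\varepsilon\gamma_tf.$$
Thus $V=\sum_tG[t,x_t]$ equals $\varepsilon\Gamma f+M$, where $M$ is a sum of martingale differences.

Each coordinate of $G[t,x_t]$ exceeds $a$ in absolute value with conditional probability at most $2|\mathcal T|e^{-a^2/2}$. By Fact 2.1 and a union bound over lengths and coordinates, $|M_j|=O(\lambda\sqrt L)$ for all $j$, except with negligible probability. By Lemma 5.4(b), $\Gamma\ge H/4$.

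The retriever sets $\hat z_j=V_j/V_0$. By the hypothesis on $H$,
$$c\,|\hat z_j-z_j|=c\,\frac{|M_j-z_jM_0|}{|\varepsilon\Gamma+M_0|}=O\Big(\frac{\lambda^{3/2}Z\sqrt L}{\varepsilon^2H}\Big)\le\frac1{16\lambda}.$$
Since $cz\equiv A(u)\pmod 1$, we get $\mathsf{Dec}_S(c\hat z\bmod1)=\pi(u)$. ∎

A trained model may reveal its prompt of its own accord, so Theorem 6.2 has no general analogue here. The planting still matters when the prompt is long. Suppose that the prompt consists of $d$ independent records, and that the model sees it only through $z$, stored in $b\ll d$ bits. Given the weights, the mutual informations between the records and the response sum to at most $b$. So the clean model reveals almost nothing about a typical record, whereas the publisher can target any record.

## 7 What Any Leak Requires

We first show that the rate of Theorem 6.1(a) is optimal up to a constant factor, for responses with $H=\Omega(N)$.

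**Theorem 7.1.** *Consider any leak that chooses the table of a Fourier layer of strength $\sigma$ and is white-box undetectable. Let the prompt consist of a uniform secret $s\in\{0,1\}^k$ and an independent remainder $u'$. Suppose that the base model is efficient and that its logits do not depend on $s$. If the retriever outputs $s$ with probability at least $\frac12$, then $k\le24\sigma^2N+3$ for all large $\lambda$.*

*Proof.* Let $P_A$ be the response distribution with table $A$, and let $\Lambda=\log(P_A(x\mid u)/P(x\mid u))$ for $x\sim P_A(\cdot\mid u)$. For a clean table, Jensen's inequality and the second-moment bound in the proof of Theorem 6.2(a) give
$$\mathbb E\Lambda\le\log\sum_x\frac{\mathbb E\,P_A(x\mid u)^2}{P(x\mid u)}\le8\sigma^2N\log e\le12\sigma^2N.$$
The variable $\Lambda$ can be sampled efficiently from $A$, and it is bounded by the polynomial $3N\sum_j|w_j|$. Its expectation under $\mathsf{Setup}$ is therefore only negligibly larger.

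Since $P(x\mid u)$ does not depend on $s$, we have $I(s;x\mid u',A,\text{key})\le\mathbb E\Lambda$. Fano's inequality now gives $k\le2(\mathbb E\Lambda+1)$. ∎

The next theorem holds for every architecture. Its hypotheses describe the situation in the example after Theorem 6.2.

**Theorem 7.2.** *Suppose that models are described by polynomial-size circuits computing their next-token probabilities. Let $U_0$ and $U_1$ be efficiently samplable prompt distributions, and suppose that a white-box undetectable leak satisfies the following.*

*(i) A clean model together with its response to $U_0$ is indistinguishable from a clean model together with its response to $U_1$.*

*(ii) From the planted model's response to $U_b$, the retriever recovers $b$ with overwhelming probability.*

*Then public-key encryption exists. Moreover, $U_0$ and $U_1$ cannot both have polynomial-size support.*

*Proof.* Use the planted model as the public key, encrypt $b$ as a response to $U_b$, and decrypt with the retriever. Correctness is (ii). For security, replace the model by a clean one, change $b$ using (i), and switch back.

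If both supports have polynomial size, then a polynomial-size circuit that holds the model can compute the likelihood of a response under each $U_b$, to negligible error. The auditor draws $b$, generates a response to $U_b$, and checks whether the maximum-likelihood guess equals $b$. On planted models this guess is at least as good as the retriever's, so it succeeds with overwhelming probability. On clean models, by (i), it succeeds with probability at most $\frac12+\mathrm{negl}(\lambda)$. This contradicts undetectability. ∎

Public-key encryption has no black-box construction from one-way functions (Impagliazzo and Rudich, 1989). Moving the leak from the sampler into the weights thus changes the cryptography that it needs.

## 8 Limitations and Open Problems

Our guarantees are relative to explicit clean distributions: a model with a random layer, or a pooled model with noisy weights. We do not show that an arbitrary transformer can be made to leak through small weight noise. We consider this the main open problem.

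We rule out detection, but not removal. A user can delete the random layer or add fresh noise to the weights, and our retriever is not designed to survive edits of the response. We also assume that the prompt is chosen independently of the random weights, and that the auditor never learns what the retriever outputs. It would be valuable to know whether some efficient procedure removes every leak while preserving the quality of a model.

The payload length is fixed in advance, unlike in the scheme of Zamir (2024), and the optimal rate uses a readout with two scales. We do not know whether a flat readout achieves this rate under LWE. Finally, our results are asymptotic. The polynomial overheads are large, especially in Sections 6.3 and 6.4, and we have not run experiments.
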